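# The Fourth-Root Price of Action Dimension in Online Contextual Learning with Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an agent that sees independent and identically distributed (IID) contexts for $T$ rounds, acts in the unit ball of $\mathbb{R}^k$, and receives one stochastic gradient of a concave reward per round, with second moment at most one. The agent competes with a given class of policies. We determine how much the action dimension $k$ can cost in this problem. In the worst case over classes whose Rademacher complexity for *linear* rewards is at most $\sqrt{DT}$, where $1\le D\le T$, the optimal expected regret is

$$\sqrt{DT}\cdot\min\{k,\ T/D\}^{1/4}$$

up to powers of $\log T$. The upper bound holds for every such class and every unknown context density, but its algorithm is not computationally efficient. The lower bound holds even with exact values and gradients. In particular, regret $\tilde O(D^{1/4}T^{3/4})$ is attainable regardless of $k$, and no bound that depends only on $D$ and $T$ is better by more than logarithmic factors.

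## KEYWORDS

Contextual learning, Stochastic optimization, Minimax regret

## 1 INTRODUCTION

In many control and allocation tasks, an agent observes the current conditions, chooses a continuous vector, and then learns in which direction that vector should have moved. The action often has many coordinates. Without contexts this is harmless, since gradient ascent has regret $O(\sqrt T)$ in every dimension, for concave rewards as well as for linear ones [20]. It is natural to ask whether this survives when the agent must learn a policy that maps contexts to actions.

One line of work partitions the context space and relies on smoothness in the context [1, 8, 10]. Najjar, Baharav, and Bistritz [12] instead fix a policy class in advance and use one noisy gradient per round. For bounded combinations of finitely many Lipschitz basis functions and $d$-dimensional contexts, they give a regret bound of $O(T^{(d+1)/(d+2)})$ that does not depend on $k$. Their model raises a broader question. Is independence of $k$ a feature of special policy classes, or does it follow from concavity and gradient feedback alone? If it is not free, what does it cost?

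For general classes, the natural yardstick is the Rademacher complexity of the class under linear rewards, which we write as $\sqrt{DT}$. It bounds the regret for linear rewards with IID noise in any dimension. It also governs scalar prediction with IID inputs [14]. For vector actions, the standard tool is Maurer's contraction inequality [11], which gives $O(\sqrt{kDT})$ when the entire reward function is observed. Schliserman and Koren [16] show that empirical risk minimization can lose such a factor of $\sqrt k$.

The closest earlier guarantee is due to Hazan and Singh [9]. They reduce convex contextual optimization to $N$ linear problems, with an additive error of order $N^{-1/2}$. With fresh data for each problem, this gives an excess risk of order $(D/T)^{1/4}$. Their reduction smooths each observed loss function, so it needs more than one gradient per context, and it comes with no matching lower bound.

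We show that under gradient feedback the worst-case price of the action dimension is $\min\{k,T/D\}^{1/4}$, up to logarithmic factors. Theorem 1 attains this for every policy class, with no continuity in the context and no bounds on the context density. Theorem 2 constructs a class on which no algorithm does better, although particular classes can of course be easier. Thus contexts can make concave rewards polynomially harder than linear rewards. To our knowledge, both theorems are new.

Theorem 1 is an existence result. For $k\ge T/D$, Proposition 3 attains the optimal rate with batched projected gradient ascent, provided that the density is bounded and the class is a polytope, as in [12].

The upper bound uses the information-theoretic analysis of Bayesian regret [15], its combination with minimax duality [4], chaining of mutual information [2], and leave-one-out symmetry [7]. The new step is to replay past policies on fresh contexts, so that a short hint describes the comparator along the directions that the gradients probe. The lower bound uses Nemirovski's chain of hidden directions [13] and a variant of the wall function of Bubeck et al. [5]. It hides the directions behind random polynomials, as in secret sharing [17]. The new step there is a tree of policies that contains a long chain but has, up to logarithms, the Rademacher complexity of a single link.

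## 2 PROBLEM FORMULATION

Let $\mathcal C$ be a context space with a $\sigma$-finite measure $\mu$, such as Lebesgue measure or the counting measure on a countable set. The action set $\mathcal X$ is a compact convex subset of the Euclidean unit ball of $\mathbb{R}^k$. The policy class $\Pi$ is a set of measurable maps from $\mathcal C$ to $\mathcal X$.

In round $t=1,\dots,T$, where $T\ge3$, the agent sees $c_t$, plays $x_t\in\mathcal X$, and receives $G_t\in\mathbb R^k$. Its actions need not follow a policy in $\Pi$. The expected regret for a reward function $r$ is

$$R_T=\sup_{\pi^*\in\Pi}\ \sum_{t=1}^T\mathbb E\big[r(\pi^*(c_t),c_t)-r(x_t,c_t)\big].\tag{1}$$

The first assumption places no upper or lower bound on the density.

**Assumption 1.** *The contexts are IID with an unknown density $p$ with respect to $\mu$.*

The second assumption covers bounded gradients with IID noise of finite variance, after rescaling the reward.

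**Assumption 2.** *Each $r(\cdot,c)$ is concave. Given the past and $(x_t,c_t)$, the vector $G_t$ has an unknown law that depends only on $(x_t,c_t)$. Its mean is a supergradient of $r(\cdot,c_t)$ at $x_t$, and its expected squared norm is at most $1$.*

The last assumption measures the size of $\Pi$. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

**Assumption 3.** *For a known $D\in[1,T]$,*

$$\mathfrak R_T(\Pi):=\sup_{c_i\in\mathcal C,\ \|u_i\|\le1}\ \mathbb E\sup_{\pi\in\Pi}\sum_{i=1}^T\varepsilon_i\langle u_i,\pi(c_i)\rangle\le\sqrt{DT}.\tag{2}$$

Inequality (2) holds whenever $D\ge2\log|\Pi|$, and whenever $\Pi$ lies in a linear space of dimension at most $D$. Since $D$ may depend on $T$, nonparametric classes are included as well.

We write $B$ and $b$ for positive absolute constants that may change from line to line. We use symmetrization, scalar contraction, and the Hoeffding, Pinsker, and Donsker–Varadhan inequalities. We also use the following facts for $y\in\mathbb R^n$ and finite $Y\subset\mathbb R^n$ [3, 19].

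- **Khintchine:** $\mathbb E|\langle\varepsilon,y\rangle|\ge\|y\|/\sqrt2$.
- **Massart:** $\mathbb E\max_{y\in Y}\langle\varepsilon,y\rangle\le\max_{y\in Y}\|y\|\sqrt{2\log|Y|}$.
- **Sudakov:** $Y$ can be split into at most $\exp(Bw^2/\delta^2)$ sets of diameter at most $\delta$, where $w=\mathbb E\max_{y\in Y}\langle\gamma,y\rangle$ for a standard Gaussian vector $\gamma$.

## 3 POSTERIOR-MEAN PLAY WITH REPLAY

We first discretize the problem. Fix a finite $1/T$-net $\mathcal A\subset\mathcal X$. Obtain $g_t$ from $G_t$ by rounding each coordinate toward zero to a multiple of $1/(T\sqrt k)$. By concavity, the regret against $\pi^*$ is at most $J+2$, where

$$J=\sum_{t=1}^T\mathbb E\langle g_t,\pi^*(c_t)-x_t\rangle.\tag{3}$$

An *environment* is a triple $\theta=(p,F,\pi^*)$. Here $\pi^*\in\Pi$, and $F(\cdot\mid x,c)$ is the law of the rounded gradient, which has second moment at most $1$.

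Algorithm 1 is designed for an environment drawn from a known, finitely supported prior. It keeps a *record* of part of what it sees, and it conditions only on that record. Section 4.5 removes the prior.

---

**Algorithm 1** Posterior-Mean Play with Replay

**Input:** a prior on environments and $m=\lceil\min\{\sqrt{k\log T},\sqrt{T/D}\}\rceil$.

**Initialize:** play arbitrarily in $\mathcal A$ for $2m$ rounds.

**For** each *epoch* $n=1,2,4,\dots$, until round $T$:

1. Reset the record to the last $2mn-1$ contexts. Attach to each of the first $mn$ of them an independent uniform vector in $\{\pm k^{-1/2}\}^k$.
2. **For** each *phase* $j=1,\dots,m$:
   - **Learn** ($n$ rounds). Let $\bar\pi_t(c)=\mathbb E[\pi^*(c)\mid\text{record},\,c_t=c]$, and let $\pi_t(c)$ be the nearest point of $\mathcal A$. Let $\bar F_t(\cdot\mid c)$ be the conditional law of $g_t$ given the record and $c_t=c$, when $\pi_t(c)$ is played. Play $\pi_t(c_t)$ and record $(c_t,g_t)$.
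   - **Replay** ($n$ rounds). On context $c$, draw $s$ uniformly from the learning rounds of this phase and play $\pi_s(c)$. Record only a pair $(c,g)$. With probability $1/2$, $g$ is the rounded gradient received. Otherwise it is a draw from $\bar F_s(\cdot\mid c)$.
   - **Watch** ($n-1$ rounds). Play as in Replay, and record only the context.

---

An epoch lasts $m(3n-1)\ge2mn$ rounds. By induction, at least $2mn$ rounds precede epoch $n$. Hence step 1 is feasible, and every epoch that starts satisfies $2mn\le T$.

The choice of $m$ comes from a trade-off in the analysis. To track $\pi^*$ to accuracy $a$ along the gradients, we will need a hint of about $D/a^2$ bits per phase and an initial hint of about $kD/(ma^2)$ bits. The total is smallest at $m\approx\sqrt k$, and the regret grows as $\sqrt m$.

We can now state our two main results.

**Theorem 1 (Regret Upper Bound).** *For every $\Pi$ satisfying Assumption 3, there is an algorithm such that, for every problem satisfying Assumptions 1 and 2,*

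$$R_T\le B\sqrt{DT}\,\min\{k,T/D\}^{1/4}\log^{5/4}T.$$

**Theorem 2 (Regret Lower Bound).** *Let $k\ge1$, $T\ge3$, and $D\in[1,T]$, and let $\mathcal X$ be the unit ball. There are a finite context set and a finite class $\Pi$ satisfying Assumption 3 with the following property. Under uniform contexts, every algorithm has*

$$R_T\ge b\sqrt{DT}\,\min\{k,T/D\}^{1/4}\log^{-3/4}T$$

*for some reward that is concave, $1$-Lipschitz, and infinitely differentiable in $x$. This holds even if the algorithm observes $r(x_t,c_t)$ and $\nabla_xr(x_t,c_t)$ exactly.*

The second derivatives of the rewards in Theorem 2 grow with $T$. The theorem concerns feedback at the played action, and it does not apply to an agent that sees the whole function $r(\cdot,c_t)$.

## 4 PROOF OF THE UPPER BOUND

Until Section 4.5, the environment $\theta$ is drawn from a finitely supported prior, and expectations include this draw. We keep only the policies in the support of the prior, so $\Pi$ is finite.

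Errors are measured by the Huber function

$$h_\eta(y)=\begin{cases}\eta y^2,&|y|\le1/\eta,\\ 2|y|-1/\eta,&|y|>1/\eta.\end{cases}$$

It is convex, even, and $2$-Lipschitz, and it satisfies

$$h_\eta(y)\le\eta y^2,\quad |y|\le h_\eta(y)+\tfrac1\eta,\quad h_\eta(y+z)\le2h_\eta(y)+2h_\eta(z),\quad h_{4\eta}\le4h_\eta.\tag{4}$$

### 4.1 Three Inequalities

**Lemma 1.** *For $n\le T$, any contexts $c_i$, and any $u_1,\dots,u_n\in\mathbb R^k$,*

$$\mathbb E\max_{\pi\in\Pi}\sum_{i=1}^n\varepsilon_i\langle u_i,\pi(c_i)\rangle\le3\Big(D\sum_i\|u_i\|^2\Big)^{1/2}.$$

*The same bound holds with standard Gaussian variables in place of the signs.*

*Proof.* Discard zero vectors and scale so that $\sum_i\|u_i\|^2=T$. List the pair $(c_i,u_i/\|u_i\|)$ exactly $n_i=\lceil\|u_i\|^2\rceil$ times. The list has length at most $2T$, so by (2) its expected Rademacher maximum is at most $2\sqrt{DT}$.

The sum of the $n_i$ signs attached to pair $i$ has the law of $\varepsilon_iS_i$, where $S_i\ge0$ is independent of $\varepsilon_i$ and $\mathbb ES_i\ge\|u_i\|/\sqrt2$. The expected maximum is convex and even in each coefficient $S_i$. Replacing $S_i$ first by its mean and then by $\|u_i\|/\sqrt2$ therefore cannot increase it. This gives the bound $2\sqrt2\sqrt{DT}\le3\sqrt{DT}$.

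For Gaussian variables, condition on their absolute values and apply Jensen's inequality. ∎

**Lemma 2.** *Let $Y$ be integrable under two probability measures $\mathbb P$ and $\mathbb P'$. For every $\eta>0$,*

$$\mathbb EY-\mathbb E'Y\le\mathrm{KL}(\mathbb P\|\mathbb P')/\eta+2\,\mathbb Eh_\eta(Y)+2\,\mathbb E'h_\eta(Y).$$

*Proof.* Let $\bar Y$ be $Y$ clipped to $[-1/\eta,1/\eta]$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the Donsker–Varadhan inequality gives

$$\mathbb E\bar Y\le\mathrm{KL}(\mathbb P\|\mathbb P')/\eta+\mathbb E'\bar Y+\eta\,\mathbb E'\bar Y^2.$$

Both $|Y-\bar Y|$ and $\eta\bar Y^2$ are at most $h_\eta(Y)$. ∎

**Lemma 3.** *Let $w$ be a random vector with $\|w\|\le2$ and $\mathbb E\|w\|\le\delta$, where $\delta\ge1/T$. For every filtration $\mathcal G_1\subset\dots\subset\mathcal G_{m+1}$,*

$$\sum_{j=1}^m\mathbb E\big\|\mathbb E[w\mid\mathcal G_{j+1}]-\mathbb E[w\mid\mathcal G_j]\big\|\le B\delta\sqrt{m\log T}.$$

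*Proof.* Put $Y=\|w\|+\delta$ and $Y_j=\mathbb E[Y\mid\mathcal G_j]$. Let $\tilde{\mathbb E}$ denote expectation under the measure with density $Y/\mathbb EY$, and put $w_j=\tilde{\mathbb E}[w/Y\mid\mathcal G_j]$. Then $\|w_j\|\le1$ and $\mathbb E[w\mid\mathcal G_j]=Y_jw_j$. The $j$th increment therefore has norm at most

$$Y_{j+1}\|w_{j+1}-w_j\|+|Y_{j+1}-Y_j|.$$

The first terms have total expectation $\mathbb EY\sum_j\tilde{\mathbb E}\|w_{j+1}-w_j\|\le2\delta\sqrt m$, by orthogonality of martingale increments under $\tilde{\mathbb E}$.

For the second terms, Pinsker's inequality gives

$$\mathbb E|Y_{j+1}-Y_j|\le\mathbb EY\,\big(2\,\tilde{\mathbb E}\log(Y_{j+1}/Y_j)\big)^{1/2}.$$

The logarithms sum to $\log(Y_{m+1}/Y_1)\le\log(1+2/\delta)\le\log 3T$. By Cauchy–Schwarz, these terms contribute at most $2\delta\sqrt{2m\log3T}$. ∎

### 4.2 A Short Hint Gives a Good Prediction

Hints appear only in the analysis and are never given to the agent.

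**Lemma 4.** *Let $V$ be a random variable. Let $\Lambda$ be a law of pairs $(c,g)$, determined by $(\theta,V)$, under which $c$ has density $p$ and $\mathbb E[\|g\|^2\mid c]\le1$. Given $(\theta,V)$, draw independently:*

- *a sample $S$ of $n\le T$ IID pairs from $\Lambda$;*
- *a list $U$ of $n-1$ IID contexts from $p$;*
- *a test pair $(\tilde c,\tilde g)$ from $\Lambda$.*

*For every $a>0$ there is a hint $Z=Z(\pi^*,S)$ with at most $\exp(BD/a^2)$ values such that $\phi(\tilde c)=\mathbb E[\pi^*(\tilde c)\mid V,S,U,Z,\tilde c]$ satisfies, for all $\eta>0$,*

$$\mathbb E\,h_\eta\big(\langle\tilde g,\pi^*(\tilde c)-\phi(\tilde c)\rangle\big)\le\eta a^2+12\sqrt{D/n}.\tag{5}$$

*Proof.* Write $S=(c_i,g_i)_{i\le n}$. By Lemma 1 and Sudakov's inequality, $S$ determines a partition of $\Pi$ into at most $\exp(BD/a^2)$ cells such that any $\pi,\pi'$ in one cell satisfy

$$\sum_i\langle g_i,\pi(c_i)-\pi'(c_i)\rangle^2\le a^2\sum_i\|g_i\|^2.$$

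Let $Z$ be the index of the cell $\Pi_Z$ that contains $\pi^*$. Define the convex function

$$L_S(\pi)=\frac1n\sum_ih_\eta\big(\langle g_i,\pi^*(c_i)-\pi(c_i)\rangle\big).$$

Attach to each $c\in U$ an independent draw from $\Lambda(\cdot\mid c)$. Together with the test pair, this gives a sample $S'$ that is an independent copy of $S$ given $(\theta,V)$.

The posterior of $\theta$ given $(V,S,U,Z,\tilde c)$ is proportional to its posterior given $(V,S,Z)$ times $p(\tilde c)\prod_{c\in U}p(c)$. It is therefore symmetric in the $n$ contexts of $S'$. Let $\hat\pi$ be the mean of the function $\pi^*$ under this posterior. Then $\hat\pi$ lies in the convex hull of $\Pi_Z$, and $\hat\pi(\tilde c)=\phi(\tilde c)$.

By symmetry, the left side of (5) equals $\mathbb EL_{S'}(\hat\pi)$. By convexity,

$$\mathbb EL_{S'}(\hat\pi)\le\mathbb E\max_{\pi\in\Pi_Z}L_S(\pi)+\mathbb E\max_{\pi\in\Pi}\big(L_{S'}(\pi)-L_S(\pi)\big).$$

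The first term is at most $\eta a^2$, by (4) and the choice of cells. Conditionally on $(\theta,V)$, symmetrization, contraction, and Lemma 1 bound the second term by $2\cdot2\cdot3\sqrt{D/n}$. ∎

### 4.3 Tracking the Comparator Through an Epoch

Fix an epoch $n$, and let it run to completion even if it passes round $T$. Put $\alpha=\sqrt{D/n}$. Since $mn\le T$, the definition of $m$ gives

$$m\ge\sqrt{k\log T}\qquad\text{or}\qquad m\ge\alpha^{-2}.\tag{6}$$

Let $\mathcal H_j$ be the record at the start of phase $j$, and let $\mathcal H_{m+1}$ be the final record. Let $\Lambda_j$ be the law of a pair recorded during Replay in phase $j$, given $\theta$ and the record after that phase's learning rounds.

Draw a test context $\tilde c$ from $p$, independently of the run given $\theta$. Then draw $\tilde g_j$ from $\Lambda_j(\cdot\mid\tilde c)$ with fresh randomness.

**Lemma 5.** *Let $a\ge\alpha/2$ and $\eta=\alpha/a^2$. There are hints $Z_0,\dots,Z_m$, with $Z_j$ determined by $(\pi^*,\mathcal H_{j+1})$, whose ranges have log-cardinalities summing to at most $BmD/a^2$, and such that the functions*

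$$\phi_j(c)=\mathbb E[\pi^*(c)\mid\mathcal H_j,Z_0,\dots,Z_{j-1},\tilde c=c]$$

*satisfy*

$$\sum_{j=1}^m\mathbb E\,h_\eta\big(\langle\tilde g_j,\pi^*(\tilde c)-\phi_j(\tilde c)\rangle\big)\le Bm\alpha.$$

*Proof.* We choose $Z_0$ below. For $j\ge1$, obtain $Z_j$ from Lemma 4 at scale $a$. Here $V$ consists of the earlier hints and the record after the learning rounds of phase $j$, while $S$ and $U$ are the Replay and Watch data. This gives

$$\mathbb E\,h_\eta\big(\langle\tilde g_j,\pi^*(\tilde c)-\phi_{j+1}(\tilde c)\rangle\big)\le13\alpha.$$

The vectors $d_j=\phi_{j+1}(\tilde c)-\phi_j(\tilde c)$ are the increments of the martingale $\mathbb E[\pi^*(\tilde c)\mid\mathcal G_j]$, where $\mathcal G_j$ is generated by $(\mathcal H_j,Z_0,\dots,Z_{j-1},\tilde c)$. By (4), it remains to prove

$$\Sigma:=\sum_{j=1}^m\mathbb E\,h_\eta(\langle\tilde g_j,d_j\rangle)\le Bm\alpha.$$

Note that $\tilde g_j$ has second moment at most $1$ given $\theta$, the whole record, and $\tilde c$. We treat the two cases of (6).

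*Case $m\ge\alpha^{-2}$.* Take $Z_0$ to be constant. Then

$$\Sigma\le\eta\sum_j\mathbb E\|d_j\|^2\le\eta\le4/\alpha\le4m\alpha.$$

*Case $m\ge\sqrt{k\log T}$.* Obtain $Z_0$ by applying Lemma 4 to the initial record, with sample size $mn$ and scale $a'=a\sqrt{m/k}$. Its log-cardinality is at most $BkD/(ma^2)\le BmD/a^2$.

Put $\alpha'=\alpha/\sqrt m$, $\eta'=\alpha'/a'^2$, and $v=\pi^*(\tilde c)-\phi_1(\tilde c)$. In this application of Lemma 4, the test direction is uniform on $\{\pm k^{-1/2}\}^k$ and independent of $v$. Hence (5), Jensen's inequality, and Khintchine's inequality give

$$\mathbb E\,h_{\eta'}\big(\|v\|/\sqrt{2k}\big)\le13\alpha'.$$

Let $w=v$ if $\|v\|/\sqrt{2k}>1/\eta'$, and let $w=0$ otherwise. The two branches of $h_{\eta'}$ yield

$$\mathbb E\|v-w\|^2\le26ka'^2=26ma^2,\qquad\mathbb E\|w\|\le\delta:=13\sqrt{2k}\,\alpha'.$$

Split $d_j=d_j'+d_j''$ into the martingale increments of $v-w$ and of $w$. We have $h_\eta(y+z)\le\eta y^2+2|z|$ and $\delta\ge1/T$. Orthogonality of the $d'_j$ and Lemma 3 therefore give

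$$\Sigma\le26\eta ma^2+B\delta\sqrt{m\log T}\le26m\alpha+B\alpha\sqrt{k\log T}\le Bm\alpha.\qquad∎$$

### 4.4 The Bayesian Regret

Let $L$ be the least nonnegative integer with $2^{-L}\le\alpha$. Since $\alpha\ge T^{-1/2}$, we have $L+1\le B\log T$. Put $\eta_l=4^l\alpha$. For $l=1,\dots,L$, let $\phi_j^l$ be given by Lemma 5 at scale $2^{-l}$. Let $\phi_j^0=0$, with no hints at level $0$.

Consider a learning round $t$ of phase $j$, and let $\mathcal F_t$ be the record just before it. Draw $g_t'$ from $\bar F_t(\cdot\mid c_t)$ with fresh randomness. Given $(\mathcal F_t,c_t)$, the vector $g_t'$ has the law of $g_t$ and is independent of $\theta$. Therefore

$$\mathbb E\langle g_t,\pi^*(c_t)-\bar\pi_t(c_t)\rangle=\mathbb E\langle g_t-g_t',\pi^*(c_t)\rangle.\tag{7}$$

**Approximation errors.** Define

$$e_t^l=\mathbb Eh_{\eta_l}\big(\langle g_t,(\pi^*-\phi^l_j)(c_t)\rangle\big)+\mathbb Eh_{\eta_l}\big(\langle g_t',(\pi^*-\phi^l_j)(c_t)\rangle\big).$$

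By the design of Replay, $\Lambda_j$ is the average of $2n$ laws: those of $(c_t,g_t)$ and $(c_t,g_t')$ given $(\theta,\mathcal F_t)$, over the learning rounds of phase $j$. The function $\pi^*-\phi_j^l$ is determined by $(\theta,\mathcal H_j)$. So the sum of $e^l_t$ over the phase equals $2n$ times the $j$th term in Lemma 5. Summing over all learning rounds of the epoch,

$$\sum_te_t^l\le Bmn\alpha.\tag{8}$$

This also holds for $l=0$, because $e_t^0\le2\alpha$.

**Information.** Let $W_j^l$ collect the hints $Z_0,\dots,Z_{j-1}$ of levels $l$ and $l-1$, and put

$$I_t^l=I(W_j^l;g_t\mid\mathcal F_t,c_t).$$

Follow the conditional entropy of the current $W_j^l$ given the current record. Learning round $t$ lowers it by at least $I_t^l$. Other additions to the record do not raise it. A new hint raises it by at most its log-cardinality. Since entropy is nonnegative, Lemma 5 gives

$$\sum_tI_t^l/\eta_l\le BmD\,4^l/\eta_l=Bmn\alpha.\tag{9}$$

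**Chaining.** In (7), write

$$\pi^*=\sum_{l=1}^L(\phi_j^l-\phi_j^{l-1})+(\pi^*-\phi_j^L).$$

The $l$th summand at $c_t$ is a function of $(\mathcal F_t,c_t,W_j^l)$. The divergence between the laws of $(\mathcal F_t,c_t,W_j^l,g_t)$ and $(\mathcal F_t,c_t,W_j^l,g_t')$ is $I_t^l$. By Lemma 2 and (4), this summand contributes at most $I_t^l/\eta_l+4e_t^l+16e_t^{l-1}$.

By (4), the remainder contributes at most $e_t^L+2/\eta_L\le e_t^L+2\alpha$. Rounding the action costs at most $1/T\le\alpha$. Hence

$$\mathbb E\langle g_t,\pi^*(c_t)-x_t\rangle\le\beta_t:=3\alpha+e_t^L+\sum_{l=1}^L\Big(\frac{I_t^l}{\eta_l}+4e_t^l+16e_t^{l-1}\Big).$$

Each $\beta_t$ is nonnegative, and (8) and (9) give $\sum_t\beta_t\le Bm\sqrt{Dn}\log T$.

A Replay or Watch round contributes to (3) the average of the contributions of its phase's learning rounds. So any initial part of the epoch contributes at most $3\sum_t\beta_t$. The first $2m$ rounds contribute at most $4m$. Summing over the powers of two $n\le T/(2m)$, the prior average of $J$ is at most

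$$B\sqrt{mDT}\log T\le B\sqrt{DT}\min\{k,T/D\}^{1/4}\log^{5/4}T.\tag{10}$$

### 4.5 Removing the Prior

Describe a randomized algorithm with actions in $\mathcal A$ by the products of its action probabilities, $\rho_t(x_{1:t}\mid c_{1:t},g_{1:t-1})$. As functions of the contexts, these are countably many elements of the spaces $L^\infty(\mu^t)$. Such a family describes an algorithm exactly when, almost everywhere,

$$\rho_0=1,\qquad\rho_t\ge0,\qquad\sum_{x_t}\rho_t=\rho_{t-1}.$$

By the Banach–Alaoglu theorem, these families form a convex set that is compact in the product of the weak-* topologies. For each environment,

$$J(\rho,\theta)=\sum_t\sum_{x_{1:t},\,g_{1:t}}\int\rho_t\,\langle g_t,\pi^*(c_t)-x_t\rangle\prod_{s\le t}p(c_s)F(g_s\mid x_s,c_s)\,d\mu^t.$$

The factors multiplying the $\rho_t$ have total $L^1$ norm at most $2\sum_t|\mathcal A|^t$. Thus $J(\cdot,\theta)$ is affine and continuous.

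Fan's minimax theorem [6] applies to a function that is affine in both arguments and continuous in the first, when the first ranges over a compact convex set and the second over a convex set. It gives

$$\min_\rho\sup_\theta J(\rho,\theta)=\sup_\nu\min_\rho\mathbb E_{\theta\sim\nu}J(\rho,\theta),$$

where $\nu$ ranges over finitely supported priors. The right side is bounded by (10). This proves Theorem 1. ∎

## 5 PROOF OF THE LOWER BOUND

Put $\lambda=\lceil160\log T\rceil$. If $k<\lambda$, or if $T$ is below an absolute constant, a lower bound of $b\sqrt{DT}$ suffices.

For this case, take $2T$ contexts and $a=\sqrt{D/(2T)}$. Let $\Pi$ consist of the policies $c\mapsto(a\sigma(c),0,\dots,0)$ for all sign functions $\sigma$. Cauchy–Schwarz gives $\mathfrak R_T(\Pi)\le a\sqrt{2T\cdot T}=\sqrt{DT}$. Draw $\sigma$ uniformly and let

$$r(x,c)=-\sqrt{(x^{(1)}-a\sigma(c))^2+a^2},$$

where $x^{(1)}$ is the first coordinate. No round has negative regret. Each context is new with probability at least $1/2$, and a new context has expected regret at least $(\sqrt2-1)a$. This gives the required bound.

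From now on, $k\ge\lambda$ and $T$ is large. Define

$$m=\Big\lfloor\min\{\sqrt{k/\lambda},\sqrt{T/D}\}\Big\rfloor,\quad q=m\lambda,\quad K=mq,\quad N=\lceil T/m\rceil,\quad\tau=\frac1{2\sqrt m}.$$

Then $K\le k$ and $1\le m\le N\le2T/m$. Policies and rewards will use only the first $K$ coordinates, which we split into blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^q$.

### 5.1 A Tree of Policies

The context set is a finite field $\mathbb F$ whose size $Q$ is a power of two in $[T^{12},2T^{12}]$. We choose vectors $z_s\in\{\pm q^{-1/2}\}^q$, indexed by $s\in\mathbb F$, such that

$$\frac1Q\,\#\Big\{s:|\langle z_s,y\rangle|>\frac\tau2\|y\|\Big\}\le T^{-4}\qquad\text{for all }y\in\mathbb R^q.\tag{11}$$

To see that such vectors exist, draw them independently and uniformly. For fixed $y$, Hoeffding's inequality bounds the probability of the event in (11) by $2e^{-q\tau^2/8}\le2T^{-5}$. The event is a union of two halfspaces. Halfspaces have VC dimension $q+1$, so the expected largest gap between their frequencies and their probabilities is at most $B\sqrt{q/Q}\le T^{-5}$ [19]. Some draw therefore satisfies (11).

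A *node* of depth $j\le m$ is a sequence $(\sigma_1,\dots,\sigma_j)$ of polynomials over $\mathbb F$ of degree less than $N$. Nodes of depth $m$ are *leaves*. For every non-leaf node $v$ and every context $c$, fix a sign vector $\xi_{v,c}\in\{\pm1\}^q$. For a leaf $\sigma$ and an amplitude $a>0$, define

$$w_j(c)=\xi_{(\sigma_1,\dots,\sigma_{j-1}),\,c}\odot z_{\sigma_j(c)},\qquad\pi_\sigma(c)=a\,\big(w_1(c),\dots,w_m(c)\big),$$

where $\odot$ is the coordinatewise product. Each $w_j(c)$ is a unit vector, so $\|\pi_\sigma(c)\|=\Delta:=a\sqrt m$. Let $\Pi=\{\pi_\sigma:\sigma\text{ is a leaf}\}$.

Changing one polynomial scrambles all later blocks. This prevents the blocks from fitting noise independently of one another.

**Lemma 6.** *The signs $\xi$ can be chosen so that $\mathfrak R_T(\Pi)\le Ba\sqrt{TN\log T}$.*

*Proof.* Let $H=mN\log Q$, so that there are $e^H$ leaves. Consider a tuple $(\sigma^1,\dots,\sigma^K)$ of leaves. Let $j_s$ be the length of the longest prefix that $\sigma^s$ shares with an earlier leaf in the tuple, with $j_1=0$. Write $\pi_{\sigma^s}$ as a sum of three parts, any of which may be zero:

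- the *head*, consisting of blocks $1,\dots,j_s$;
- the *middle*, consisting of block $j_s+1$;
- the *tail*, consisting of all later blocks.

Let $A_c$ be the $K\times K$ matrix whose $s$th column is the tail of $\pi_{\sigma^s}$ at $c$.

*Step 1: choosing the signs.* Draw all signs independently and uniformly, and fix a tuple. Every tail block of $\sigma^s$ uses the signs of a node that lies on no earlier path. Hence different tail blocks use different nodes. The entries of the matrices $(A_c)_c$ are therefore fixed zeros or independent uniform elements of $\{\pm\Delta/\sqrt K\}$.

For fixed unit vectors $y,y'$, Hoeffding's inequality gives $\mathbb P(\langle y,A_cy'\rangle>4\Delta)\le e^{-8K}$. Using $1/4$-nets of the sphere of size $9^K$,

$$\mathbb P(\|A_c\|_{\rm op}>8\Delta)\le81^Ke^{-8K}\le e^{-3K}.$$

Since $K\ge\lambda$, with probability at least $1/2$ the family $(A_c)_c$ lies in the convex set of families whose operator norms are all at most $8\Delta$.

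Talagrand's inequality [18] states that, for a uniform sign vector $X$ and a convex set $\mathcal K$,

$$\mathbb P(X\in\mathcal K)\,\mathbb P(\operatorname{dist}(X,\mathcal K)>u)\le e^{-u^2/16}.$$

Apply it with $u^2=32KH$, and take a union bound over the $e^{KH}$ tuples. The failure probability is at most $2e^{-KH}<1$. So we can fix the signs such that every tuple has a decomposition $A_c=A_c'+A_c''$ with

$$\max_c\|A_c'\|_{\rm op}\le8\Delta,\qquad\sum_c\|A_c''\|_F^2\le32H\Delta^2.\tag{12}$$

Fix one such decomposition for each tuple.

*Step 2: bounding the complexity.* Fix $(c_i,u_i)_{i\le T}$ with $\|u_i\|\le1$. Take $K$ independent sign sequences $\varepsilon^1,\dots,\varepsilon^K$, and put

$$X_s(\phi)=\sum_i\varepsilon_i^s\langle u_i,\phi(c_i)\rangle.$$

Let $\sigma^s$ be the first leaf, in a fixed order, that maximizes $X_s(\pi_\sigma)$. The expectation in (2) equals $K^{-1}\sum_s\mathbb EX_s(\pi_{\sigma^s})$. We bound the contribution of each part to this average.

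Given $\varepsilon^1,\dots,\varepsilon^{s-1}$, the head of $\pi_{\sigma^s}$ belongs to a fixed set of at most $Km$ functions, each with pointwise norm at most $\Delta$. The middle belongs to a fixed set of at most $KmQ^N$ functions, each with pointwise norm at most $a$. By Massart's inequality and $m\le N$, heads and middles contribute at most

$$\Delta\sqrt{2T\log(Km)}+a\sqrt{2T\log(KmQ^N)}\le Ba\sqrt{TN\log T}.$$

For a fixed tuple, the part of $\sum_sX_s$ coming from $A'$ is a Rademacher sum. Its squared coefficients add up to $\sum_i\|(A'_{c_i})^\top u_i\|^2\le64\Delta^2T$. Massart's inequality over all $e^{KH}$ tuples bounds its contribution to the average by $8\Delta\sqrt{2TH/K}$.

Finally, let $y_{s,c}=\sum_{i:c_i=c}\varepsilon_i^su_i$, so that $\mathbb E\sum_{s,c}\|y_{s,c}\|^2\le KT$. By Cauchy–Schwarz and (12), the contribution of $A''$ is at most $\Delta\sqrt{32TH/K}$.

Since $\Delta^2H/K=a^2N(\log Q)/\lambda\le Ba^2N$, the lemma follows. ∎

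Set $a=b\sqrt{D/(N\log T)}$ with $b\le1$ small enough. Then Assumption 3 holds. Also $\Delta^2\le Dm^2/T\le1$, so all policies take values in the unit ball.

### 5.2 A Reward That Reveals One Block at a Time

Fix a leaf $\sigma$ and a context $c$, and write $w_j=w_j(c)$. Put $\delta=\tau a$. For $y\in\mathbb R^q$ and $x\in\mathbb R^K$, define

$$\omega_j(y)=\max\Big\{\delta,\ \max_{\|u\|\le1,\ \langle u,w_j\rangle\le\tau}\langle u,y\rangle\Big\},$$

$$f_j(x)=-\langle w_j,x^{(j)}\rangle+\tau\,\omega_j(x^{(j)})+2\tau\sum_{i>j}\omega_i(x^{(i)}),\qquad f=\max_{j\le m}f_j.$$

Each $\omega_j$ is convex and $1$-Lipschitz. The blocks are orthogonal and $(1+\tau)^2+4m\tau^2\le4$, so $f$ is convex and $2$-Lipschitz.

Let $\chi$ be an infinitely differentiable probability density supported in the ball of radius $\rho=\tau\delta/4$. The reward is the convolution

$$r_\sigma(\cdot,c)=-\tfrac12\,f*\chi.$$

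It is concave, $1$-Lipschitz, and infinitely differentiable. Its value and gradient at $x$ depend only on the restriction of $f$ to the ball of radius $\rho$ around $x$.

Since $\omega_j(aw_j)=\tau a$, we have $f(\pi_\sigma(c))\le-a+2m\tau^2a=-a/2$. As $\rho\le a/16$,

$$r_\sigma(\pi_\sigma(c),c)\ge a/4-\rho\ge a/8.\tag{13}$$

Say that $x$ *misses* block $i$ if $|\langle w_i,x^{(i)}\rangle|\le\frac\tau2\|x^{(i)}\|$. Let $f^{[j]}$ be obtained from $\max_{i\le j}f_i$ by replacing $\omega_i(y)$ with $\max\{\delta,\|y\|\}$ for every $i\ge j$. The function $f^{[j]}$ depends only on $w_1,\dots,w_j$.

**Lemma 7.** *Let $j\le m$. If $x$ misses blocks $j,\dots,m$, then $f=f^{[j]}\ge0$ on the ball of radius $\rho$ around $x$.*

*Proof.* Let $\|y-x\|\le\rho$ and $i\ge j$. Then

$$|\langle w_i,y^{(i)}\rangle|\le\frac\tau2\|y^{(i)}\|+2\rho\le\tau\max\{\delta,\|y^{(i)}\|\}.$$

If $\|y^{(i)}\|\ge\delta$, then $u=y^{(i)}/\|y^{(i)}\|$ is feasible in the definition of $\omega_i$, so $\omega_i(y^{(i)})=\|y^{(i)}\|$. Otherwise $\omega_i(y^{(i)})=\delta$. In both cases,

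$$\omega_i(y^{(i)})=\max\{\delta,\|y^{(i)}\|\}\qquad\text{and}\qquad|\langle w_i,y^{(i)}\rangle|\le\tau\,\omega_i(y^{(i)}).$$

It follows that $f_j(y)\ge0$. For $j\le i<m$, it also follows that

$$f_i(y)-f_{i+1}(y)=\big(\tau\omega_i(y^{(i)})-\langle w_i,y^{(i)}\rangle\big)+\big(\tau\omega_{i+1}(y^{(i+1)})+\langle w_{i+1},y^{(i+1)}\rangle\big)\ge0.$$

So the maximum defining $f(y)$ is attained at an index at most $j$. ∎

### 5.3 The Regret

Draw the leaf $\sigma$ uniformly, and fix an algorithm. Divide the rounds into at most $m$ consecutive *stages*, each of at most $N$ rounds. Alongside the real run, consider an *ideal* run with the same leaf, contexts, and internal randomness. In stage $j$, the ideal run computes its feedback from $f^{[j]}$ in place of $f$.

The contexts are distinct with probability at least $1-T^2/Q$. Condition on distinct contexts and on the internal randomness. In a round $t$ of stage $j$, the ideal action $x_t$ is determined by $\sigma_1,\dots,\sigma_{j-1}$ and the values of $\sigma_j$ at no more than $N-1$ earlier contexts.

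The values of a uniform polynomial of degree less than $N$ at $N$ distinct points are independent and uniform. Thus, for each $i\ge j$, the value $\sigma_i(c_t)$ is uniform given the data that determine $x_t$ together with $\sigma_1,\dots,\sigma_{i-1}$. Apply (11) to

$$y=\xi_{(\sigma_1,\dots,\sigma_{i-1}),\,c_t}\odot x_t^{(i)}.$$

This shows that $x_t$ misses block $i$ with probability at least $1-T^{-4}$.

By a union bound, outside an event of probability $T^2/Q+mT^{-3}\le2T^{-2}$, every ideal action in every stage $j$ misses blocks $j,\dots,m$. In that case, Lemma 7 and induction on $t$ show that the two runs coincide and that every reward collected is at most $0$. By (13), every round then has regret at least $a/8$.

On the exceptional event, every round has regret at least $-2$. The regret against $\pi_\sigma$, averaged over $\sigma$, is therefore at least

$$(1-2T^{-2})\frac{Ta}8-\frac4T\ \ge\ b\sqrt{\frac{mDT}{\log T}}\ \ge\ b\sqrt{DT}\,\min\{k,T/D\}^{1/4}\log^{-3/4}T.$$

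Some leaf attains at least this average, which proves Theorem 2. ∎

The construction is compatible with the regularity in the context assumed in [12]. Identify $\mathbb F$ with $\{0,1\}^d$, where $d=\log_2Q=O(\log T)$, and replace each context $c$ by the cube $2c+[0,1]^d$. Make the policies and rewards constant in the context on each cube. The density is then uniform, and the policies, rewards, and gradients are Lipschitz in the context with an absolute constant.

## 6 BATCHED GRADIENT ASCENT IN HIGH DIMENSION

When $k\ge T/D$, the optimal rate is $D^{1/4}T^{3/4}$ up to logarithms. Under two further conditions, an explicit method attains it.

Suppose that $\mu$ is a probability measure, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu;\mathbb R^k)$. Use batches of $n=\lceil\sqrt{DT}\rceil$ rounds, so that $m=\lfloor T/n\rfloor$ batches are complete. Start from any $\pi_1\in\Pi$, play $\pi_j$ throughout batch $j$, and update

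$$\hat\ell_j(\pi)=\frac1n\sum_{t\in\text{batch }j}\langle G_t,\pi(c_t)\rangle,\qquad\pi_{j+1}\in\operatorname*{argmax}_{\pi\in\Pi}\Big\{\hat\ell_j(\pi)-\frac{\|\pi-\pi_j\|_\mu^2}{2\eta}\Big\}.$$

**Proposition 3.** *Suppose that Assumptions 1–3 hold, that $p\le p_{\max}$, and that $\Pi$ is the convex hull of finitely many policies. With $\eta=2/\sqrt{p_{\max}m}$, for every $k$,*

$$R_T\le B\sqrt{p_{\max}}\,D^{1/4}T^{3/4}.$$

*Proof.* Let $\ell_j$ be the conditional mean of $\hat\ell_j$ given the earlier batches. By concavity, the conditional regret of a round in batch $j$ is at most

$$\ell_j(\pi^*-\pi_j)=\hat\ell_j(\pi^*-\pi_{j+1})+(\ell_j-\hat\ell_j)(\pi^*-\pi_{j+1})+\ell_j(\pi_{j+1}-\pi_j).$$

By optimality of $\pi_{j+1}$, the first term is at most

$$\frac1{2\eta}\Big(\|\pi^*-\pi_j\|_\mu^2-\|\pi^*-\pi_{j+1}\|_\mu^2-\|\pi_{j+1}-\pi_j\|_\mu^2\Big).$$

The second term has expectation at most $6\sqrt{D/n}$, by symmetrization and Lemma 1. The third term is at most

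$$\sqrt{p_{\max}}\,\|\pi_{j+1}-\pi_j\|_\mu\le\frac{\eta p_{\max}}2+\frac{\|\pi_{j+1}-\pi_j\|_\mu^2}{2\eta}.$$

Summing over the complete batches and allowing $2n$ for the remaining rounds gives

$$R_T\le2\sqrt{p_{\max}nT}+6T\sqrt{D/n}+2n.$$

The choice of $n$ and $p_{\max}\ge1$ complete the proof. ∎

Taking a convex hull does not change $\mathfrak R_T$ and cannot decrease the regret, so Theorem 2 also applies under these conditions. We do not know whether the $k^{1/4}$ rate for smaller $k$ can be attained by a comparably simple method.

## REFERENCES

[1] Arya Akhavan, Karim Lounici, Massimiliano Pontil, and Alexandre B. Tsybakov. 2024. A conversion theorem and minimax optimality for continuum contextual bandits. *arXiv:2406.05714*.

[2] Amir R. Asadi, Emmanuel Abbe, and Sergio Verdú. 2018. Chaining mutual information and tightening generalization bounds. In *NeurIPS*.

[3] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. 2013. *Concentration Inequalities*. Oxford University Press.

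[4] Sébastien Bubeck, Ofer Dekel, Tomer Koren, and Yuval Peres. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

[5] Sébastien Bubeck, Qijia Jiang, Yin Tat Lee, Yuanzhi Li, and Aaron Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*. arXiv:1906.10655.

[6] Ky Fan. 1953. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

[7] David Haussler, Nick Littlestone, and Manfred K. Warmuth. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 248–292.

[8] Elad Hazan and Nimrod Megiddo. 2007. Online learning with prior knowledge. In *COLT*.

[9] Elad Hazan and Karan Singh. 2021. Boosting for online convex optimization. In *ICML*. arXiv:2102.09305.

[10] Wenhao Li, Ningyuan Chen, and L. Jeff Hong. 2019. A dimension-free algorithm for contextual continuum-armed bandits. *arXiv:1907.06550*.

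[11] Andreas Maurer. 2016. A vector-contraction inequality for Rademacher complexities. In *ALT*. arXiv:1605.00251.

[12] Mohsen Najjar, Tavor Baharav, and Ilai Bistritz. 2026. Low complexity online contextual learning with continuous actions. In *AAMAS*.

[13] Arkadi Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 451–463.

[14] Alexander Rakhlin, Karthik Sridharan, and Ambuj Tewari. 2011. Online learning: Stochastic, constrained, and smoothed adversaries. In *NeurIPS*.

[15] Daniel Russo and Benjamin Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

[16] Matan Schliserman and Tomer Koren. 2024. Complexity of vector-valued prediction: From linear models to stochastic convex optimization. *arXiv:2412.04274*.

[17] Adi Shamir. 1979. How to share a secret. *Communications of the ACM* 22, 612–613.

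[18] Michel Talagrand. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 73–205.

[19] Roman Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[20] Martin Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
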